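# ON THE QUANTUM QUERY COMPLEXITY OF PERCEPTRON TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let N vectors of length at most 1 in d dimensions be separable with a known margin γ, and suppose that whole vectors can be queried in quantum superposition. We show that the number of queries needed to find a separating weight vector is

$$\sqrt{N\min\{N,\ d,\ \gamma^{-2}\}}$$

up to a power of log(2N/γ). The bound √N/γ is attained by the ordinary error-correction rule, run on a suitably chosen training sequence and followed by averaging. The bound √(Nd) is attained by following a continuous curve. Only queries are counted, and not the computation between them.

## I INTRODUCTION

Novikoff's theorem [1] says that the error-correction procedure learns any separable training set, provided that every pattern keeps being presented. For patterns of length at most 1 and margin γ, his proof allows O(γ⁻²) corrections. It takes no account of the search for patterns to correct, which under cyclic presentation may take N inspections for each correction. This report shows how to organize that search, and determines its cost when the patterns can be inspected in superposition.

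Several neighboring questions are settled. The best possible number of corrections, over all procedures, is known in every dimension; see Obozov and Gasnikov [2]. The number of matrix-vector products needed by a deterministic procedure is about γ^(−2/3) [3,4]. A classical procedure must in general inspect a constant fraction of the patterns.

For quantum inspection the bounds known to us leave a polynomial gap. We write Õ to suppress logarithmic factors. Wiebe, Kapoor and Svore [5] find each error by Grover search and use Õ(√N γ⁻²) queries. Wang, Zhang and Li [6] minimize a maximum of N convex functions, which here gives Õ(√N γ^(−5/3) + γ^(−8/3)). Grover search inside a cutting-plane method gives Õ(√N d), while Apers and Gribling [7] prove a lower bound of order √(Nd) for linear programming.

We obtain Õ(√N/γ) in Sections II and III, and Õ(√(Nd)) in Section IV. Section V shows that the smaller of these is optimal up to a power of log(2N/γ), until it reaches the trivial bound N.

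One principle underlies both upper bounds. Extracting m patterns together costs about √(Nm) queries, so patterns should be collected in large groups wherever possible. Those that need attention at once are few, and the rest can wait.

## II STATEMENT OF THE THEOREM

Let $w_1,\dots,w_N$ be vectors in $\mathbb R^d$, with $N\ge2$. Assume that a number $0<\gamma\le1$ is given and that, for some unknown unit vector $y$,

$$\|w_i\|\le1,\qquad (w_i,y)\ge\gamma,\qquad i=1,\dots,N. \tag{1}$$

We use the rule of [1] with threshold 1, starting from $v=0$. When $w_i$ is presented,

$$v\ \text{ is replaced by }\ v+w_i\quad\text{if }(w_i,v)\le1, \tag{2}$$

and otherwise $v$ is unchanged.

We consider two kinds of access to the training set.

A **query** is one application of the unitary map $|i,z\rangle\mapsto|i,z\oplus w_i\rangle$. The vectors are written in a fixed finite code, whose length does not enter our bounds. Operations that do not depend on the training set are free.

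A **selection of size** $m\le N$ is a classical operation. The procedure names a score function $f(i,w)$ and receives the $m$ pairs $(i,w_i)$ of smallest score, ties being broken by index. The **price** of this selection is $\sqrt m$.

**Theorem 1.** *Assume (1). There is a randomized procedure that reaches the training set only through selections, forms a finite training sequence, and applies rule (2) to it, with the following properties.*

*(a) At most $4/\gamma^2$ corrections are made.*

*(b) The total price of the selections is $O(\gamma^{-1}\log^{9/2}(2N/\gamma))$.*

*(c) The procedure returns an average $\bar v$ of iterates of (2), with $\|\bar v\|\le4/\gamma$. With probability at least 0.99,*

$$(w_i,\bar v)\ge\tfrac12,\qquad i=1,\dots,N. \tag{3}$$

*A quantum algorithm finds such a vector, with probability at least 0.9, using*

$$O\big(\sqrt N\,\gamma^{-1}\log^{11/2}(2N/\gamma)\big)$$

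*queries.*

Remarks:

(1) For any threshold $\theta>0$, the vector $3\theta\bar v$ exceeds $\theta$ on every pattern, which is the conclusion sought in [1]. Its normalized margin is at least $\gamma/8$. We make no assertion about the last iterate of (2).

(2) Correcting the worst pattern at every step gives a price bound of order $\gamma^{-2}$. Part (b) is, up to logarithms, the price of drawing all $\gamma^{-2}$ patterns in a single selection, although the useful patterns cannot be named in advance.

(3) A query returns a whole vector, as in [5,7]. The model in which it returns one coordinate [9] is different and is not treated here.

(4) Several ingredients are borrowed. The distance argument is Agmon's [15]. Clarkson, Hazan and Woodruff [10] train a perceptron on exponentially weighted samples. The use of about $\gamma^{-2/3}$ stages is familiar from ball acceleration [11] and width reduction [12]. Quantum sampling in groups is due to Hamoudi [13], and a related device is used for games in [14]. What we add is to test errors of different sizes against distributions of different ages.

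## III PROOF OF THEOREM

We begin with two facts about selections.

**Lemma 1.** *A procedure of total price at most $P\ge1$ can be simulated with $O(\sqrt N\,P\log(2P))$ queries, with additional error probability at most 0.01.*

*Proof.* Dürr, Heiligman, Høyer and Mhalla [8] show that the positions of the $m$ smallest of $N$ values can be found, with probability at least 1/2, using $O(\sqrt{Nm})$ quantum evaluations. Evaluating a score and erasing the vector takes two queries. Only the ordering of finitely many possible scores matters, so real-valued scores cause no difficulty. Reading the selected vectors takes $m\le\sqrt{Nm}$ more queries.

Repeat the search $\lceil\log_2(100P)\rceil$ times and keep the best $m$ indices found. The selection then fails with probability at most $1/(100P)$, and there are at most $P$ selections. We stop any run that would exceed price $P$. ∎

**Lemma 2** (compare [13]). *Let $a_i>0$ be a known function of $(i,w_i)$. Then $m$ independent indices, with probabilities proportional to $a_i$, can be drawn at price at most $\sqrt m$.*

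*Proof.* Give each index an independent Poisson process of rate 1, with arrival times $E_{i1}<E_{i2}<\cdots$. Arrange all the numbers $E_{ik}/a_i$ in increasing order. The indices attached to the first $m$ are independent and have the required law. They all lie among the $\min(m,N)$ indices with smallest $E_{i1}/a_i$. One selection supplies those indices and their weights. ∎

**The corrections.** Put

$$h_i(v)=2-(w_i,v),\qquad y^*=2y/\gamma,\qquad R=4/\gamma^2 .$$

Rule (2) makes a correction exactly when $h_i(v)\ge1$. In that case

$$\|v-y^*\|^2-\|v+w_i-y^*\|^2\ \ge\ 2h_i(v)-1\ \ge\ 1. \tag{4}$$

The squared distance starts at $R$. This proves (a), and shows that every iterate has length at most $4/\gamma$.

To **drill** a pattern is to present it repeatedly until $h_i(v)<1$. One correction lowers $h_i$ by at most 1, and therefore lowers $h_i^2$ by at most $2h_i-1$. By (4), a drill that begins at a value $h\ge1$ lowers the squared distance by at least $\max(h^2-1,1)\ge h^2/2$. Hence, for each $j\ge0$,

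$$\text{at most }2R\,4^{-j}\text{ drills begin with }h_i(v)\ge2^j. \tag{5}$$

**The training sequence.** Let $L$ be the least positive integer with $8^L\ge R$, and set

$$A=\lceil16L\log(eN)\rceil,\qquad T=2^LA,\qquad K_j=2^jA,$$

$$\kappa=\frac1{8L\,2^L},\qquad B=\lceil\log(1400AR)\rceil .$$

There are $T$ stages. Stage $t$ ends by recording the current iterate as $u_t$. Write $\bar u_t=(u_1+\dots+u_t)/t$, and define

$$a_i(0)=1,\qquad a_i(t)=\exp\{\kappa t\,(h_i(\bar u_t)-1)\}.$$

Let $p_t$ be the distribution on indices proportional to $a_i(t)$.

For each $j=0,\dots,L-1$, divide the stages into $K_j$ consecutive blocks of length $2^{L-j}$. Let $\tau_j(t)$ be the number of stages that precede the block containing $t$.

Stage $t$ consists of attempts. An attempt performs the following tests in order.

- *Test $j$, for $j=0,\dots,L-1$.* Take $K_jB$ fresh draws from $p_{\tau_j(t)}$. The test fails if one of them has $h_i(v)\ge2^j$.
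- *Test $L$.* Select an index with the largest $h_i(v)$. The test fails if $h_i(v)\ge2^L$.

At the first failure we drill one offending pattern and begin a new attempt. If every test passes, we set $u_t=v$ and go to the next stage. The output is $\bar v=\bar u_T$.

All draws for test $j$ within one block come from the same distribution. We obtain them by Lemma 2 in groups of sizes $1,2,4,\dots$, ordering a new group only when it is needed. Draws left at the end of the block are discarded. No draw influences the procedure before its turn comes.

**The price.** An attempt that reaches test $j$ either ends a stage or leads to a drill counted in (5). Since $8^L\le8R$, we have $T\le8AR\,4^{-L}$. Test $j$ is therefore performed at most

$$T+2R\,4^{-j}\le10AR\,4^{-j} \tag{6}$$

times, for $0\le j\le L$.

For $j<L$, these tests use at most $M_j=10A^2BR\,2^{-j}$ draws altogether. A block that uses $m$ draws orders no group larger than $m$, so its price is at most $4\sqrt m$. Summing over the $K_j$ blocks by the Cauchy–Schwarz inequality gives a price of at most

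$$4\sqrt{K_jM_j}=4\sqrt{10A^3BR},$$

which does not depend on $j$. Test $L$ has total price at most $10AR^{1/3}$. The whole price is thus $O(LA^{3/2}B^{1/2}/\gamma)$, which proves (b).

**Correctness.** Conditional on the past, the draws of a test are independent samples from its distribution. If the offending patterns have probability greater than $1/K_j$, test $j$ passes with probability at most $e^{-B}$. By (6) there are at most $14AR$ tests. Consequently, with probability at least 0.99,

$$p_{\tau_j(t)}(V_{jt})\le\frac1{K_j},\qquad V_{jt}=\{i:h_i(u_t)\ge2^j\}, \tag{7}$$

for all $t$ and all $j<L$. Assume this from now on. Test $L$ also gives $h_i(u_t)<2^L$ for every $i$ and $t$.

The distributions in (7) are out of date. To allow for this we keep account of all increases in the weights:

$$G_t=N+\sum_{k=1}^t\sum_{i=1}^N\big(a_i(k)-a_i(k-1)\big)_+ .$$

The sequence $G_t$ is nondecreasing, and $\sum_i a_i(t)\le G_t$. We claim that

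$$G_t-G_{t-1}\le G_{t-1}/T. \tag{8}$$

Suppose that (8) holds at all earlier stages. Fix $j<L$ and write $\tau=\tau_j(t)$. Since $t-1-\tau<T/K_j$, inequality (7) gives

$$\sum_{i\in V_{jt}}a_i(t-1)\le\sum_{i\in V_{jt}}a_i(\tau)+(G_{t-1}-G_\tau)\le\frac{2G_{t-1}}{K_j}. \tag{9}$$

By convexity of $h_i$, which here is affine,

$$a_i(t)\le a_i(t-1)\,e^{\kappa(h_i(u_t)-1)}. \tag{10}$$

For any $h<2^L$ we have $\kappa h<1$, and so

$$\big(e^{\kappa(h-1)}-1\big)_+\le2\kappa h\,\mathbf 1[h\ge1]\le4\kappa\sum_{j<L}2^j\,\mathbf 1[h\ge2^j].$$

Together with (9) and (10), this yields

$$G_t-G_{t-1}\le4\kappa\sum_{j<L}2^j\,\frac{2G_{t-1}}{K_j}=\frac{8\kappa L}{A}\,G_{t-1}=\frac{G_{t-1}}T .$$

This proves (8) by induction.

It follows that $a_i(T)\le G_T\le eN$ for every $i$. Since $\kappa T\ge2\log(eN)$, we obtain $h_i(\bar v)\le3/2$, which is (3). The query bound follows from (b) and Lemma 1. ∎

Remark:

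The proof extends to concave 1-Lipschitz functions $f_1,\dots,f_N$ on $\mathbb R^d$. Suppose that a given level $\mu$ satisfies $\min_i f_i(y)\ge\mu$ for some $\|y\|\le1$, and let $0<\varepsilon\le1/2$. Take

$$h_i(v)=\frac{\mu-f_i(\varepsilon v)}{\varepsilon},\qquad y^*=y/\varepsilon,\qquad R=\varepsilon^{-2}.$$

A correction now adds a supergradient of $f_i$ at $\varepsilon v$ and projects onto the ball of radius $1/\varepsilon$. The decrease (4), the count (5) and inequality (10) remain valid. Each draw and each correction needs $O(1)$ further evaluations. With probability at least 0.9 we thus find a point of the unit ball with $\min_i f_i\ge\mu-3\varepsilon/2$, using $\tilde O(\sqrt N/\varepsilon+\varepsilon^{-2})$ quantum evaluations of values and supergradients. This may be compared with the bound of [6] quoted in Section I.

## IV AN ANALOGOUS THEOREM

When $d<\gamma^{-2}$, the dimension can take the place of $\gamma^{-2}$. We replace rule (2) by the continuous motion of a point and an ellipsoid around it.

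**Theorem 2.** *Assume (1). A randomized procedure of total price $O(\sqrt d\,\log^{9/2}(2Nd/\gamma))$ finds, with probability at least 0.98, a vector $x$ with $(w_i,x)>0$ for all $i$. A quantum algorithm does so, with probability at least 0.9, using*

$$O\big(\sqrt{Nd}\,\log^{11/2}(2Nd/\gamma)\big)$$

*queries. Between selections, the procedure exactly minimizes an explicit function of the vectors already read; no bound on this computation is asserted.*

The function is a variant of the Lewis-weight barrier of Lee and Sidford [16]. The dyadic timetable comes from interior point methods with delayed updates, such as [17]. The shifting of an exponential random variable follows Kalai and Vempala [18].

**The curve.** We normalize each $w_i$ to length 1, which preserves (1). Fix numbers $b_1,\dots,b_N\in[0,2]$. For a positive definite matrix $M$, and a point $x$ at which all the numbers $s_i=1+(w_i,x)$ are positive, put

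$$r_i=\frac{(w_i,Mw_i)}{s_i^2},\qquad g_i=\log r_i+b_i .$$

With $\varphi(g)=g_+^3/3$ and $\lambda=e^{3-t}$, define

$$J(x,M)=\sum_{i=1}^N\varphi(g_i)-\log\det M+\lambda\big(\operatorname{tr}M+\|x\|^2\big). \tag{11}$$

This function is twice continuously differentiable. It tends to infinity at the boundary of its domain and at infinity, so it has a minimum.

Any two points of the domain are joined by an arc

$$\alpha\mapsto\big(x+\alpha M^{1/2}z,\ M^{1/2}e^{\alpha Y}M^{1/2}\big), \tag{12}$$

where $z$ is a vector and $Y$ a symmetric matrix. Along this arc, $\log(w_i,Mw_i)$ is the logarithm of a sum of exponentials. Thus $g_i$ is convex, and so is $\varphi(g_i)$. The term $\log\det M$ is affine, and the last term of (11) is strictly convex. Hence $J$ has exactly one critical point, its minimizer.

The same holds for the function $J_S$ formed from any subset $S$ of the patterns. In particular:

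$$\text{if } g_i\le0 \text{ at the minimizer of } J \text{ for all } i\notin S,\text{ then } J_S \text{ has the same minimizer.} \tag{13}$$

Write $g_i(t,b)$ for the value of $g_i$ at the minimizer of $J$. At $t=0$ the minimizer is $(0,e^{-3}I)$, and every $g_i\le-1$.

**Lemma 3.** *The functions $g_i(t,b)$ are continuously differentiable, and*

$$\Big|\frac{\partial g_i}{\partial t}\Big|\le23\sqrt d,\qquad \sum_i (g_i)_+\Big(\frac{\partial g_i}{\partial t}\Big)^2\le d, \tag{14}$$

$$1-500\,(g_i)_+\le\frac{\partial g_i}{\partial b_i}\le1. \tag{15}$$

*If $\lambda\le\gamma^2/(2000d)$, the minimizer satisfies $(w_i,x)>0$ for every $i$.*

*Proof.* At the minimizer, abbreviate $\varphi_i'=\varphi'(g_i)$ and $\varphi_i''=\varphi''(g_i)$. Put

$$q_i=\frac{M^{1/2}w_i}{\|M^{1/2}w_i\|},\qquad \mu_i=(q_i,Yq_i),\qquad \xi_i=\sqrt{r_i}\,(q_i,z).$$

The first two derivatives of $g_i$ along (12), at $\alpha=0$, are

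$$\mu_i-2\xi_i\qquad\text{and}\qquad\|Yq_i\|^2-\mu_i^2+2\xi_i^2 .$$

The equations for a critical point are therefore

$$\sum_i\varphi_i'\,q_iq_i^{\mathsf T}+\lambda M=I,\qquad \sum_i\varphi_i'\,\frac{w_i}{s_i}=\lambda x. \tag{16}$$

The first equation gives $\varphi_i'\le1$. Hence $g_i\le1$, $r_i\le e$ and $\varphi_i''\ge2\varphi_i'$ for all $i$. Also $r_i\ge e^{-2}$ whenever $\varphi_i'>0$. Taking the trace of the first equation, and the scalar product of the second with $x$, gives

$$\sum_i\varphi_i'+\lambda\operatorname{tr}M=d,\qquad\lambda\|x\|^2\le\sum_i\varphi_i'. \tag{17}$$

The second derivative of $J$ along (12) is

$$Q=\sum_i\varphi_i''(\mu_i-2\xi_i)^2+\sum_i\varphi_i'\big(\|Yq_i\|^2-\mu_i^2+2\xi_i^2\big)+\lambda\operatorname{tr}(MY^2)+2\lambda(z,Mz).$$

Every summand is nonnegative, since $\mu_i^2\le\|Yq_i\|^2$. Using the inequality $\mu^2+\xi^2\le6[(\mu-2\xi)^2+\xi^2]$, and then (16), we find

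$$3Q\ge\sum_i\varphi_i'\big(\|Yq_i\|^2+\xi_i^2\big)+\lambda\operatorname{tr}(MY^2)+\lambda(z,Mz)\ge\operatorname{tr}Y^2+e^{-2}\|z\|^2 .$$

For every $i$ we have $|\mu_i-2\xi_i|\le(\operatorname{tr}Y^2)^{1/2}+2\sqrt e\,\|z\|$. It follows that

$$(\mu_i-2\xi_i)^2\le3(1+4e^3)\,Q\le250\,Q. \tag{18}$$

In the local coordinates $(z,Y)$, the form $Q$ is the Hessian of $J$, and it is positive definite. By the implicit function theorem the minimizer is continuously differentiable in $(t,b)$.

First let $(z,Y)$ be its derivative with respect to $t$. Differentiate the equation $\nabla J=0$ and pair the result with $(z,Y)$. This gives

$$Q=\lambda\operatorname{tr}(MY)+2\lambda(x,M^{1/2}z)\le\big(\lambda\operatorname{tr}M+2\lambda\|x\|^2\big)^{1/2}Q^{1/2}.$$

By (17), $Q\le2d$. Since $\partial g_i/\partial t=\mu_i-2\xi_i$, the first part of (14) follows from (18). The second follows from the first sum in $Q$, because $\varphi''(g)=2g_+$.

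Next let $(z,Y)$ be the derivative with respect to $b_i$. The same differentiation gives $Q=-\varphi_i''(\mu_i-2\xi_i)$. By (18),

$$-250\,\varphi_i''\le\mu_i-2\xi_i\le0 .$$

Since $\partial g_i/\partial b_i=1+\mu_i-2\xi_i$, this proves (15).

Finally let $s=\min_i s_i$. Take the scalar product of the second equation in (16) with $y$, and use (17):

$$\gamma\sum_i\frac{\varphi_i'}{s_i}\le\lambda\|x\|\le\sqrt{\lambda d}.$$

The first equation in (16) can be written as $M^{-1}=\lambda I+\sum_i\varphi_i'w_iw_i^{\mathsf T}/(r_is_i^2)$. Therefore

$$\|M^{-1}\|\le\lambda+\frac{e^2\sqrt{\lambda d}}{\gamma s}.$$

A pattern with $s_i=s$ satisfies $\|M^{-1}\|^{-1}\le(w_i,Mw_i)\le es^2$. Thus

$$1\le e\lambda s^2+e^3s\sqrt{\lambda d}/\gamma .$$

When $\lambda\le\gamma^2/(2000d)$ this forces $s>1$, which is the last assertion. ∎

**The procedure.** Let $\Lambda=\lceil C\log(2Nd/\gamma)\rceil$, and set

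$$\Delta=\frac1{1000\Lambda},\qquad\delta=500\Delta^2,\qquad\eta=\frac{\delta}{23\sqrt d},\qquad n=\Big\lceil\frac{3+\log(2000d/\gamma^2)}{\eta}\Big\rceil .$$

Then $n=O(\sqrt d\,\Lambda^3)$ and $\Lambda\delta=\Delta/2$. Choose the absolute constant $C$ so large that $2+\log_2n\le\Lambda$ and $Ne^{-\Lambda}\le0.01$.

Draw the $b_i$ independently from the exponential distribution of mean $1/\Lambda$. If some $b_i$ exceeds 1, give up; this has probability at most 0.01. Otherwise start with $S$ empty. For $k=1,\dots,n$, let $2^j$ be the largest power of 2 dividing $k$, and do the following.

1. Minimize $J_S$ at time $t_k=k\eta$.
2. Find all patterns outside $S$ that have $g_i\ge-(j+1)\delta$ at this point, and add them to $S$.

Return the point $x$ found at step $n$.

Initially, and after each step, every pattern outside $S$ has $g_i<-\delta$. By (14), it still has $g_i<0$ on the true curve one step later. By (13) and induction, every point computed is the minimizer of the full function $J$. Lemma 3 now shows that the output is correct.

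Let $X_k$ be the number of patterns added at step $k$, with $X_k=0$ if we gave up. To find them, use the score $-g_i$ outside $S$ and $+\infty$ on $S$. Make selections of sizes $1,2,4,\dots$, capped at $N$, until an unwanted pattern is returned or all patterns have been read. The price is $O(\sqrt{1+X_k})$.

**Lemma 4.** $\ \mathbb E X_k\le4^j/\Delta$.

*Proof.* Put $k'=k-2^j$. This number is either zero or a positive multiple of $2^{j+1}$. A pattern added at step $k$ was outside $S$ after step $k'$, so

$$g_i(t_{k'},b)<-(j+2)\delta,\qquad-(j+1)\delta\le g_i(t_k,b)<0. \tag{19}$$

The sum in (14) says nothing about patterns with negative $g_i$. We bring this pattern into the sum by raising $b_i$ by $\Delta$, leaving the other coordinates fixed. Call the new vector $b'$; it lies in $[0,2]^N$.

At either of the two times in (19), an increase of $b_i$ by $\alpha$ leaves $g_i\le\alpha$, by the upper bound in (15). Integrating both bounds in (15), we see that the full increase in $g_i$ lies between $\Delta-250\Delta^2=\Delta-\delta/2$ and $\Delta$. Put $\beta=\Delta-(j+2)\delta$, which is at least $\Delta/2$. Then

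$$g_i(t_{k'},b')\le\beta,\qquad g_i(t_k,b')\ge\beta+\delta/2. \tag{20}$$

Let $F_i$ be the set of all $b'\in[0,2]^N$ that satisfy (20). The translation from $b$ to $b'$ multiplies the probability density by $e^{-\Lambda\Delta}\ge1/2$. Hence

$$\Pr\{i\text{ is added at step }k\}\le2\Pr\{b\in F_i\}. \tag{21}$$

Now fix any $b\in[0,2]^N$. If $b\in F_i$, then on some subinterval of $[t_{k'},t_k]$ the function $g_i$ stays at or above $\Delta/2$ and rises by $\delta/2$. By the Cauchy–Schwarz inequality,

$$\int_{t_{k'}}^{t_k}(g_i)_+\Big(\frac{\partial g_i}{\partial t}\Big)^2dt\ \ge\ \frac{\Delta\delta^2}{8\cdot2^j\eta}.$$

By (14), the sum of these integrals over all $i$ is at most $2^j\eta d$. So $b$ belongs to at most

$$\frac{8d\,4^j\eta^2}{\Delta\delta^2}=\frac{8\cdot4^j}{529\,\Delta}$$

of the sets $F_i$. Summing (21) over $i$ proves the lemma. ∎

*Proof of Theorem 2.* At most $n2^{-j}$ steps have a given value of $j$. By Lemma 4 and Jensen's inequality, each has expected price $O(2^j\sqrt\Lambda)$. The expected total price is therefore

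$$O(n\Lambda^{3/2})=O(\sqrt d\,\Lambda^{9/2}).$$

Stop the procedure if its price would exceed 100 times this bound. By Markov's inequality, that adds at most 0.01 to the probability of failure. Lemma 1 gives the query bound. ∎

Remark:

Theorem 2 also applies to inhomogeneous inequalities. Suppose that the polyhedron defined by $(a_i,x)\ge c_i$, $i=1,\dots,N$, with all $a_i\ne0$, contains a ball of known radius $\rho\le1$ about an unknown point $x^*$ with $\|x^*\|\le1$. The slack $\sigma_i=(a_i,x^*)-c_i$ is at least $\rho\|a_i\|$. The augmented vector $[a_i,-c_i]$ thus has length at most $2\|a_i\|+\sigma_i\le3\sigma_i/\rho$.

Normalize these augmented vectors and adjoin $[0,1]$. They satisfy (1) with $\gamma=\rho/5$ and $y$ proportional to $[x^*,1]$. Dividing a separating vector by its last coordinate gives an interior point of the polyhedron. This takes $O(\sqrt{Nd}\log^{11/2}(2Nd/\rho))$ queries to the inequalities.

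## V GEOMETRICAL INTERPRETATION AND A LOWER BOUND

Both procedures seek an interior point of the dual cone

$$C^*=\{v:(w_i,v)\ge0\text{ for all }i\}.$$

In Section III the recorded iterates may lie outside $C^*$, and only their average is required to lie inside. An excursion of depth $2^j$ beyond a face calls for a new distribution about $2^j$ times. By (5), only about $\gamma^{-2}4^{-j}$ such excursions are ever corrected. These two factors balance, so that every depth has the same price bound.

In Section IV each face of $C^*$ is moved outward by one unit. The ellipsoid $\{x+M^{1/2}z:\|z\|\le1\}$, contracted about its center by the factor $e^{-1/2}$, stays inside the resulting polyhedron. Face $i$ influences the motion only when it cuts the ellipsoid dilated by the random factor $e^{b_i/2}$. Lemma 4 says that, on average, faces which rapidly approach the ellipsoid obey the same bound as faces which rapidly cut into it.

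The difficult case is already present when $C^*$ is an unknown orthant. The construction below is the familiar one of independent searches; compare [7,8].

**Theorem 3.** *Let $N,d\ge2$ and $0<\gamma\le1/2$, and put $D=\min\{N,d,\gamma^{-2}\}$. A quantum algorithm that finds an interior point of $C^*$ with probability at least 2/3, for every training set satisfying (1), needs $\Omega(\sqrt{ND})$ queries. This holds even if all patterns are signed coordinate vectors. Conversely, $O(\sqrt{ND}\log^{11/2}(2N/\gamma))$ queries suffice.*

*Proof.* For the upper bound, read all the vectors if $D=N$, and use Theorem 1 if $D=\gamma^{-2}$. If $D=d$, use Theorem 2 and note that $\log d\le2\log(1/\gamma)$.

For the lower bound, put

$$k=\min\{\lfloor N/2\rfloor,\ d-1,\ \lfloor\gamma^{-2}\rfloor-1\},\qquad m=\lfloor N/k\rfloor .$$

Then $k\ge D/3$ and $m\ge2$. Let $e_0,\dots,e_k$ be coordinate vectors, and form $k$ disjoint blocks of $m$ positions. One position in block $j$ holds $\sigma_je_j$, where $\sigma_j=\pm1$. Every other position holds $e_0$. Condition (1) holds with

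$$y=\Big(e_0+\sum_{j=1}^k\sigma_je_j\Big)\Big/\sqrt{k+1}.$$

An interior point of $C^*$ reveals all the signs $\sigma_j$, and hence their product.

We use the following theorem of Ambainis [19]. Suppose that a relation joins inputs having one answer to inputs having the other, and that each input has at least $p\ge1$ partners. Let $l(W,i)$ count the partners of $W$ that differ from it at position $i$. If $l(W,i)\,l(W',i)\le l$ whenever partners $W,W'$ differ at $i$, then a bounded-error quantum algorithm needs $\Omega(p/\sqrt l)$ queries.

Call two training sets partners if one arises from the other by moving the exceptional vector of one block to another position in that block and reversing its sign. This reverses the product of the signs, and $p=k(m-1)$. At a position where two partners differ, exactly one of them holds its exceptional vector. The two counts are therefore $m-1$ and 1, and we may take $l=m-1$. The number of queries is

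$$\Omega\big(k\sqrt{m-1}\big)=\Omega\big(\sqrt{ND}\big).\qquad∎$$

We have not determined the logarithmic factors. In particular, the gap between the two bounds is significant when $\gamma$ is exponentially small in $d$.
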